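# On the Dimension of the Set of Points Sharing a Proximal Multiobjective Normal

Claude

*Autonomous unpublished manuscript*

**Abstract** The multiobjective normal cone of Haeser and Ramos assigns a set of matrices to each feasible point. We consider its proximal version and ask how many points can share one matrix. Suppose that a problem with $r$ objectives has data of class $C^{1,\gamma}$, with $1/2\le\gamma\le1$, and that the error bound property holds at every feasible point. We prove that, for almost every matrix, these points form a set of packing dimension at most $2(r-1)/(1+\gamma)$. This set contains all local weak Pareto points of the corresponding linearly perturbed problem. For linear objectives and a single nondegenerate inequality, the bound holds for all $\gamma\in[0,1]$. In both cases it is the best bound independent of the number of variables. When all objectives receive the same perturbation and a rank condition holds, we determine the optimal bound for each number of variables.

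**Keywords** Multiobjective optimization · Proximal normal cone · Error bound property · Generic properties · Packing dimension

**Mathematics Subject Classification** 90C29 · 49J52 · 28A78

## 1 Introduction

A multiobjective optimization problem (MOP) with $r$ objectives is expected to have an $(r-1)$-dimensional set of solutions. This count is justified for generic $C^\infty$ data [1,2]; see also [3]. Optimality conditions, on the other hand, are usually developed for data that are only once differentiable.

In that setting, Haeser and Ramos [4] introduced a multiobjective normal cone and subdifferential, whose elements are $n\times r$ matrices. They used the cone to find the weakest constraint qualifications (CQs) for the Karush–Kuhn–Tucker conditions, and they computed it under the error bound property. Stein and Volk [5] treated further solution concepts. These works fix a point and describe its normals. Here we fix the matrix and ask at how many points it is a normal.

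For $r=1$ the answer is classical. By Minty's parametrization [6], the graph of a proximal subdifferential is covered by countably many $n$-dimensional Lipschitz manifolds. Hence almost every vector is a proximal subgradient at only countably many points, however rough the data are. See [7] for limiting subdifferentials of semialgebraic functions.

For $r\ge2$, the closest quantitative results that we know of come from smoothed analysis. For feasible sets in $\{0,\dots,K\}^n$, with one arbitrary and $r-1$ random linear objectives, the expected number of Pareto points grows in $K$ at most like $K^2\log K$ when $r=2$ [8], and like $K^{2r^2}$ in general [9]. Smoothness and CQs play no role in these bounds.

We show that for $r\ge2$ the answer depends on the Hölder exponent $\gamma$ of the gradients. Put $k:=r-1$ and, for $q\ge k$,

$$
d^+(q):=\min\Big\{\frac{2k}{1+\gamma},\ k+\frac{1-\gamma}{2}(q-k)\Big\},\qquad
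d^-(q):=\frac{2qk}{(1+\gamma)q+(1-\gamma)k}. \tag{1}
$$

Both numbers tend to $2(r-1)/(1+\gamma)$ as $q\to\infty$. Call the set of points sharing a proximal normal, or subgradient, $V$ the *fiber* of $V$. Our results are as follows.

1. Under the error bound property, and for $\gamma\ge1/2$, almost every fiber has packing dimension at most $d^+(n)$. For linear objectives and one nondegenerate inequality, the bound $d^+(n-1)$ holds for every $\gamma\in[0,1]$ (Theorem 4.2).
2. For every $\gamma\in[0,1]$ there is an unconstrained problem in which the fiber of *every* matrix with affinely independent columns has packing dimension at least $d^-(n)$ (Theorem 4.3). Thus $2(r-1)/(1+\gamma)$ is optimal, and the classical count fails for each $\gamma<1$.
3. If all objectives are perturbed by the same vector and a rank condition holds, then $d^+(n)$ is the optimal bound for every $n\ge r$ and $\gamma\in[0,1]$, for both Hausdorff and packing dimension (Theorems 4.1 and 4.4).

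The upper bounds rest on a monotonicity inequality that pairs points with perturbations and, simultaneously, objective values with their multipliers. We then apply Minty's change of variables at two different scales.

Section 2 fixes the notation. Section 3 introduces the proximal cone and proves the monotonicity inequality. The dimension bounds are in Sect. 4, and Sect. 5 lists what remains open.

## 2 Preliminaries and Basic Assumptions

Throughout, $n\ge r\ge2$ and $k=r-1$. We use Euclidean norms for vectors and operator norms for matrices. We write $V=(v_\ell)_{\ell=1}^r$ for an $n\times r$ matrix with columns $v_\ell$, $\nabla F$ for the Jacobian of a mapping $F$, and $\mathbf 1:=(1,\dots,1)^T\in\mathbb R^r$. A mapping is of class $C^{1,\gamma}$ if it is continuously differentiable and its derivative is locally $\gamma$-Hölder; thus $C^{1,0}=C^1$.

We consider the family of MOPs

$$
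\text{minimize }\ \big(f_\ell(x)-\langle v_\ell,x\rangle\big)_{\ell=1}^r\quad\text{subject to }\ h(x)=0,\ \ g(x)\le0, \tag{2}
$$

where $f,h,g$ are of class $C^{1,\gamma}$ on $\mathbb R^n$ and $0\le\gamma\le1$. The feasible set is $\Omega$. A point $x\in\Omega$ is a *local weak Pareto point* if no nearby feasible point is strictly better in all objectives. For $x\in\Omega$, let $S(x)$ be the subspace orthogonal to the gradients at $x$ of all equality constraints and all active inequality constraints.

**Definition 2.1** The *error bound property* (EBP) holds at $x\in\Omega$ if there is $L>0$ such that $\operatorname{dist}(y,\Omega)\le L(\|h(y)\|+\|\max\{0,g(y)\}\|)$ for all $y$ near $x$.

The *regular $r$-multiobjective normal cone* $\widehat N(x,\Omega;r)$ of [4] consists of the matrices $V$ such that $\min_\ell\langle v_\ell,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $\Omega$. We need the following part of [4, Theorem 4.3].

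**Theorem 2.1** *If EBP holds at $x$ and $V\in\widehat N(x,\Omega;r)$, then there is $\theta\in\mathbb R^r_+$ with $\sum_\ell\theta_\ell=1$ such that $V\theta$ is a linear combination of the gradients of the equality and active inequality constraints. In particular, $V\theta\perp S(x)$.*

For a bounded set $Z$, let $\mathcal N(Z,\delta)$ be the least number of balls of radius $\delta$ that cover $Z$. Its upper box dimension is

$$
\overline{\dim}_BZ:=\limsup_{\delta\downarrow0}\frac{\log\mathcal N(Z,\delta)}{\log(1/\delta)}.
$$

The packing dimension $\dim_PZ$ of an arbitrary set is the infimum of $\sup_i\overline{\dim}_BZ_i$ over its countable covers by bounded sets $Z_i$. It is stable under countable unions and is at least the Hausdorff dimension $\dim_HZ$. If $Z$ carries a probability measure $\mu$ with $\iint\|x-y\|^{-\alpha}\,d\mu\,d\mu<\infty$, then $\dim_HZ\ge\alpha$. See [10, Chaps. 3, 4].

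We also use a standard slicing argument; compare [11].

**Lemma 2.1** *Let $\mathcal G\subset\mathbb R^n\times\mathbb R^D$ be bounded, let $s\ge0$, and suppose that $\mathcal N(\mathcal G,\delta)\le C\delta^{-D-s}$ for small $\delta$. Then $\overline{\dim}_B\{x:(x,V)\in\mathcal G\}\le s$ for almost every $V\in\mathbb R^D$.*

*Proof* Let $\nu_j(V)$ be the number of dyadic cubes of side $2^{-j}$ that meet $\mathcal G$ and whose second factor contains $V$. The section of $\mathcal G$ at $V$ is covered by $\nu_j(V)$ cubes of that side, and $\int\nu_j\le C'2^{js}$. Hence $\sum_jj^{-2}2^{-js}\nu_j$ is integrable, and $\nu_j(V)=O(j^22^{js})$ almost everywhere. $\square$

## 3 A Proximal Multiobjective Normal Cone

We replace the remainder $o(\|y-x\|)$ in the definitions of [4] by a quadratic one.

**Definition 3.1** A matrix $V$ is a *proximal $r$-multiobjective subgradient* of $f$ on $\Omega$ at $x\in\Omega$ if, for some $\sigma\ge0$,

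$$
\max_{\ell}\{f_\ell(y)-f_\ell(x)-\langle v_\ell,y-x\rangle\}\ge-\sigma\|y-x\|^2\quad\text{for all }y\in\Omega\text{ near }x. \tag{3}
$$

For $f=0$, these matrices form the *proximal $r$-multiobjective normal cone* $N^P(x,\Omega;r)$. The *fiber* $\mathcal P(V)$ is the set of $x\in\Omega$ at which (3) holds for some $\sigma$.

The next statement is the $C^2$ counterpart of the variational characterization in [4, Theorem 3.1].

**Proposition 3.1** *A feasible point $x$ belongs to $\mathcal P(V)$ if and only if it is a local weak Pareto point of $f-\varphi$ on $\Omega$ for some $C^2$ mapping $\varphi$ with $\nabla\varphi(x)^T=V$. In this case, $V-\nabla f(x)^T\in\widehat N(x,\Omega;r)$. In particular, $\mathcal P(V)$ contains all local weak Pareto points of (2).*

*Proof* Given (3), take $\varphi_\ell(y):=\langle v_\ell,y\rangle-\sigma\|y-x\|^2$. The converse follows from the second-order Taylor expansion of $\varphi$. The inclusion follows by expanding $f$ to first order in (3). $\square$

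**Remark 3.1** For $\gamma<1$, the fibers of the *regular* subdifferential of [4] admit no bound independent of $n$, for a reason already present in the scalar case. There are $\gamma$-Hölder functions $B$ on $\mathbb R$ whose level sets have Hausdorff dimension at least some $a>0$ for a set of levels of positive measure. Fractional Brownian paths provide examples [12, Chap. 18]. If $f_1(x)=\sum_i\int_0^{x_i}B$, then $\{x:\nabla f_1(x)=v_1\}$ has dimension at least $an$ for a set of $v_1$ of positive measure. This is why we work with (3).

It is convenient to separate a common perturbation from the rest. We identify $V$ with $(U,v)$, where $v:=v_r$ and $U$ has columns $u_\ell:=v_\ell-v_r$, $\ell\le k$. Set

$$
s_v(x):=f_r(x)-\langle v,x\rangle,\qquad t_U(x):=\big(f_\ell(x)-f_r(x)-\langle u_\ell,x\rangle\big)_{\ell=1}^k .
$$

The objectives of (2) are then $s_v+(t_U)_1,\dots,s_v+(t_U)_k$ and $s_v$.

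**Definition 3.2** A pair $(x,V)$ with $x\in\mathcal P(V)$ is *regular* if $\nabla t_U(x)$ maps $S(x)$ onto $\mathbb R^k$. Otherwise it is *singular*.

**Lemma 3.1** *Let $x\in\mathcal P(V)$ and suppose that EBP holds at $x$. Then there is $\vartheta\in\mathbb R^k$, with $\|\vartheta\|\le1$, such that*

$$
\nabla s_v(x)+\nabla t_U(x)^T\vartheta\perp S(x). \tag{4}
$$

*If $(x,V)$ is singular, then the subspace $\Lambda:=\{\lambda\in\mathbb R^r:(V-\nabla f(x)^T)\lambda\perp S(x)\}$ has dimension at least two.*

*Proof* Proposition 3.1 and Theorem 2.1 give $\theta\in\Lambda$ with nonnegative entries of sum one. Take $\vartheta:=(\theta_1,\dots,\theta_k)$. If the pair is singular, then $\nabla t_U(x)^Tb\perp S(x)$ for some $b\ne0$. The vector $(b,-\sum_\ell b_\ell)$ lies in $\Lambda$ and has sum zero, so it is independent of $\theta$. $\square$

We now divide the regular pairs into sets on which all estimates are uniform. Let $M\in\mathbb N$, and let $c$ be a mapping formed by some of the constraint functions, possibly none. The *block* $\mathcal G(M,c)$ consists of the pairs $(x,V)$, with $x\in\Omega$, such that:

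- **(B1)** $\|x\|,\|V\|\le M$, and (3) holds with $\sigma=M$ on $\Omega\cap B(x,1/M)$;
- **(B2)** on $B(x,1/M)$ the error bound holds with $L=M$, and the inequalities inactive at $x$ remain strict;
- **(B3)** $c(x)=0$, $S(x)=\ker\nabla c(x)$, and the Jacobian of $(c,t_U)$ at $x$ has a right inverse of norm at most $M$.

There are countably many blocks. If EBP holds throughout $\Omega$, they cover all regular pairs: choose equality and active inequality constraints whose gradients form a basis of $S(x)^\perp$, and take $M$ large. For each pair in a block we fix one $\vartheta$ satisfying (4).

**Lemma 3.2** *For each block there are $\varepsilon_0,C_0>0$ with the following property. Let $(x,V)$ and $(x',V')$ belong to the block, with $\|x'-x\|\le\varepsilon_0$, and suppose that $\|U-U_0\|,\|U'-U_0\|\le\rho\le1$. Put $z:=x'-x$ and $a:=t_{U_0}(x')-t_{U_0}(x)$. Then*

$$
\langle v'-v,z\rangle+\langle\vartheta'-\vartheta,a\rangle\ge-C_0R, \tag{5}
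$$

*where $R:=\|z\|^2+\rho\|z\|+\|a\|^{1+\gamma}+\|v'-v\|\,\|a\|$.*

*Proof* All constants below depend only on the block. Note that $\|a\|\le C\|z\|$.

By (B3), there is $d\in S(x')$ with $\nabla t_{U'}(x')d=-a$ and $\|d\|\le M\|a\|$. At $x'+d$, the equality constraints and the inequalities active at $x'$ have values $O(\|a\|^{1+\gamma})$. If $\varepsilon_0$ is small, (B2) therefore gives $y\in\Omega$ with $\|y-x'-d\|\le C\|a\|^{1+\gamma}$. In particular,

$$
\|y-x'\|\le C\|a\|,\qquad \|y-x\|\le C\|z\|\le 1/M .
$$

Taylor's formula and (4) at $x'$ yield

$$
t_{U'}(y)-t_{U'}(x')=-a+O(\|a\|^{1+\gamma}),\qquad s_{v'}(y)-s_{v'}(x')=\langle\vartheta',a\rangle+O(\|a\|^{1+\gamma}).
$$

The mappings $t_U$, $t_{U'}$ and $t_{U_0}$ differ by linear maps of norm at most $2\rho$. Hence

$$
\begin{aligned}
t_U(y)-t_U(x)&=O(\|a\|^{1+\gamma}+\rho\|z\|),\\
s_v(y)-s_v(x')&=\langle\vartheta',a\rangle+O(\|a\|^{1+\gamma}+\|v'-v\|\,\|a\|).
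\end{aligned}
$$

By (B1), $s_v(y)-s_v(x)+\|t_U(y)-t_U(x)\|\ge-M\|y-x\|^2$. Consequently,

$$
s_v(x')-s_v(x)+\langle\vartheta',a\rangle\ge-CR.
$$

Exchanging the two pairs gives $s_{v'}(x)-s_{v'}(x')-\langle\vartheta,a\rangle\ge-CR$. The sum of these inequalities is (5). $\square$

## 4 On the Dimension of the Fibers

We first prove the upper bounds. We then show that they are sharp, for independent perturbations and for a common one.

### 4.1 Upper Bounds Under the Error Bound Property

**Theorem 4.1** *Let $0\le\gamma\le1$ and $k\le q\le n$, and suppose that EBP holds at every feasible point. Let $\mathcal V$ be either $\mathbb R^{n\times r}$ or $\{V_0+v\mathbf 1^T:v\in\mathbb R^n\}$, with $V_0$ arbitrary. Then, for almost every $V\in\mathcal V$,*

$$
\dim_P\{x\in\mathcal P(V):(x,V)\text{ is regular},\ \dim S(x)\le q\}\le d^+(q).
$$

*Proof* Put $D:=\dim\mathcal V$. Let $\mathcal G$ be a subset of a block, of diameter at most $\varepsilon_0$, whose matrices lie in $\mathcal V$. The dimension of $S(x)$ is constant on the block. Since $d^+$ is nondecreasing, we may assume that it equals $q$. By Lemma 2.1 and countable stability, it suffices to prove that

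$$
\mathcal N(\mathcal G,\delta)\le C\delta^{-D-d^+(q)}\quad\text{for small }\delta. \tag{6}
$$

Fix a small $\rho>0$ and define $\tau\le\rho$ by $\tau^{1+\gamma}=\rho^2$. Set $K_1:=2C_0+1$ and $K_2:=C_0(1+K_1^2)+1$. Divide the matrices $U$ that occur in $\mathcal G$ into $O(\rho^{-(D-n)})$ cells of diameter at most $\rho$, and choose $U_0$ in each cell. To a pair in that cell attach

$$
w:=\frac{v+K_1x}{\rho}\in\mathbb R^n,\qquad \zeta:=\frac{\vartheta}{\tau^\gamma}+\frac{K_2\,t_{U_0}(x)}{\tau}\in\mathbb R^k .
$$

We have $\|w\|\le C/\rho$ and $\|\zeta\|\le C/\tau$. Dividing the ranges of $w$ and $\zeta$ into cells of diameter at most one, we obtain a partition of $\mathcal G$ into at most $C\rho^{-D}\tau^{-k}$ classes.

Take two pairs in one class. With the notation of Lemma 3.2, put $X:=\|z\|/\rho$ and $T:=\|a\|/\tau$. Since $\|w'-w\|\le1$ and $\|\zeta'-\zeta\|\le1$, the left-hand side of (5) is at most

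$$
\rho^2\,(X-K_1X^2+T-K_2T^2).
$$

Moreover, $\|v'-v\|\le\rho(1+K_1X)$ and $\|a\|\le\rho T$. Using $T^{1+\gamma}\le T+T^2$ and $K_1XT\le X^2+K_1^2T^2$, we find

$$
R\le\rho^2\big(2X^2+X+2T+(1+K_1^2)T^2\big).
$$

Thus (5) gives $X^2+T^2\le(1+2C_0)(X+T)$, so $X$ and $T$ are bounded. Within a class, therefore,

$$
\|x'-x\|\le C\rho,\qquad\|V'-V\|\le C\rho,\qquad\|t_{U_0}(x')-t_{U_0}(x)\|\le C\tau. \tag{7}
$$

It follows that $\mathcal N(\mathcal G,\rho)\le C\rho^{-D-2k/(1+\gamma)}$.

To obtain the second term in $d^+(q)$, we cover each class at the finer scale $\tau$. Fix one pair in the class. Let $J$ be its Jacobian from (B3), and let $\Pi$ be the orthogonal projection onto $\ker J$, which has dimension $q-k$. If $\rho$ is small, uniformly over the classes, the Jacobian of $\Phi:=(c,t_{U_0})$ is within $1/(2M)$ of $J$ on a ball containing all points $x$ of the class. Hence

$$
\|z\|\le\|\Pi z\|+M\|Jz\|\le\|\Pi z\|+M\|\Phi(x')-\Phi(x)\|+\tfrac12\|z\|.
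$$

Since $c(x)=c(x')=0$, (7) gives $\|z\|\le2\|\Pi z\|+C\tau$. So the class is covered by $C(\rho/\tau)^{D+q-k}$ balls of radius $\tau$, and

$$
\mathcal N(\mathcal G,\tau)\le C\tau^{-D-k}(\rho/\tau)^{q-k}=C\tau^{-D-k-(1-\gamma)(q-k)/2}.
$$

Both estimates hold at all small scales, which proves (6). $\square$

Singular pairs are controlled by counting conditions. Here we need to perturb the objectives independently.

**Proposition 4.1** *Let $1/2\le\gamma\le1$ and suppose that EBP holds at every feasible point. For almost every $V\in\mathbb R^{n\times r}$, the points $x\in\mathcal P(V)$ with $(x,V)$ singular form a set of packing dimension at most $r-2$.*

*Proof* It suffices to consider singular pairs with $V$ bounded, $S(x)=\ker\nabla c(x)$ and $x\in Q$. Here $c$ is a fixed list of constraint functions, and $Q$ is a compact subset of the manifold on which $c=0$ and $\nabla c$ has full row rank. Let $q$ be the dimension of this manifold. If $q\le r-2$, there is nothing to prove. Otherwise, cover $Q$ by $O(\delta^{-q})$ balls $B(x_0,\delta)$ with $x_0\in Q$.

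The orthogonal projection onto $\ker\nabla c(x)$ is $\gamma$-Hölder on $Q$. Let the columns of $Y$ be an orthonormal basis of $\ker\nabla c(x_0)$. By Lemma 3.1, for a singular pair with $x\in B(x_0,\delta)$, the $q\times r$ matrix $Y^T(V-\nabla f(x_0)^T)$ has norm $O(\delta^\gamma)$ on a two-dimensional subspace. It is therefore within $O(\delta^\gamma)$ of the matrices of rank at most $r-2$.

These form an algebraic set of codimension $2(q-r+2)$. Hence the matrices $V$ in question are covered by $C\delta^{-nr+2\gamma(q-r+2)}$ balls of radius $\delta$. Since $q-2\gamma(q-r+2)\le r-2$, all the pairs under consideration are covered by $C\delta^{-nr-(r-2)}$ balls of radius $\delta$. Now apply Lemma 2.1. $\square$

**Theorem 4.2** *Let the data of (2) be of class $C^{1,\gamma}$.*

*(a) If $1/2\le\gamma\le1$ and EBP holds at every feasible point, then, for almost every $V\in\mathbb R^{n\times r}$,*

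$$
\dim_P\mathcal P(V)\le d^+(n)\le\frac{2(r-1)}{1+\gamma}.
$$

*(b) Let $0\le\gamma\le1$ and $\Omega=\{x:g(x)\le0\}$, where $g$ is a scalar function whose gradient does not vanish on $\{g=0\}$. Then, for almost every $V\in\mathbb R^{n\times r}$,*

$$
\dim_P\{x\in\Omega:V\in N^P(x,\Omega;r)\}\le d^+(n-1)\le\frac{2(r-1)}{1+\gamma}.
$$

*Proof* Item (a) follows from Theorem 4.1 and Proposition 4.1, since $d^+(n)\ge r-1$.

In item (b), $f=0$, and EBP holds because the active gradient is nonzero. Let $V$ have rank $r$ and let $x\in\mathcal P(V)$. By Theorem 2.1, $S(x)$ is orthogonal to a nonzero vector $V\theta$, so it is a hyperplane. As $V$ is injective, the subspace $\Lambda$ of Lemma 3.1 has dimension at most one. Thus $(x,V)$ is regular, and Theorem 4.1 applies with $q=n-1$. $\square$

### 4.2 Sharpness for Independent Perturbations

Our examples are unconstrained and have $f_1=\dots=f_r=G$. We obtain $G$ by digging small wells in a paraboloid. The wells must be sparse, yet every thin plate of a prescribed shape must contain one. Their centers are chosen by the sampling argument familiar from $\varepsilon$-nets [13].

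**Lemma 4.1** *There is $c_n>0$ with the following property. Let $0<\tau\le1/2$ and $\tau\le\rho\le1$, and define $\delta$ by $\delta^n=c_n\tau^k\rho^{n-k}/\log(1/\tau)$. Then there is a set $X\subset\mathbb R^n$ such that:*

*(i) every ball of radius $3\delta$ contains at most $\nu:=7^n$ points of $X$;*

*(ii) for every $x$ with $\|x\|\le1/\tau$ and every orthogonal projection $\pi$ of rank $k$, some $\xi\in X$ satisfies $\|\pi(\xi-x)\|\le\tau$ and $\|\xi-x\|\le\rho$.*

*Proof* Choose one uniformly distributed point in each cube of a grid of side $\delta$, independently. This gives (i). A measurable set $Y$ is missed with probability at most $\exp(-\operatorname{vol}(Y)/\delta^n)$.

Take a family of at most $\tau^{-C}$ pairs $(x',\pi')$ that approximates every pair $(x,\pi)$ in (ii) within $\tau/8$ in each component. Each set

$$
\{\xi:\|\pi'(\xi-x')\|\le\tau/2,\ \|\xi-x'\|\le\rho/2\}
$$

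has volume at least $C^{-1}\tau^k\rho^{n-k}$. If $c_n$ is small, the union bound shows that $X$ meets all these sets with positive probability. The triangle inequality then gives (ii). $\square$

**Theorem 4.3** *For every $n\ge r$ and $0\le\gamma\le1$ there is $G\in C^{1,\gamma}(\mathbb R^n)$ such that, for every $V$ with affinely independent columns, the local weak Pareto points of $(G(x)-\langle v_\ell,x\rangle)_{\ell=1}^r$ on $\mathbb R^n$ form a set of packing dimension at least $d^-(n)$.*

*Proof* Put $G_0(x):=\|x\|^2/2$. If $\gamma=1$, take $G=G_0$; the Pareto set is then the simplex spanned by the columns of $V$. From now on $\gamma<1$, so that $e:=k/d^-(n)<1$.

*Construction.* Fix a smooth function $\beta:\mathbb R^n\to[0,1]$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$. Suppose that $G_{j-1}$ is smooth, with Hessian bounded by $L_j\ge1$. For a small $\tau_j>0$, put

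$$
\eta_j:=2^{-j}\tau_j^{1+\gamma},\qquad\rho_j:=(\eta_j/L_j)^{1/2},
$$

and define $\delta_j$ as in Lemma 4.1. For fixed $j$, we have $\rho_j/\tau_j\to\infty$ and $\log\delta_j/\log\tau_j\to e$ as $\tau_j\to0$. With $\eta_0:=1$, we may therefore choose $\tau_j$ so that

$$
\tau_j\le\min\{2^{-j},\rho_j,\delta_j\},\qquad\eta_j\le\frac{\eta_{j-1}}{8\nu},\qquad\Big|\frac{\log\delta_j}{\log\tau_j}-e\Big|\le\frac1j. \tag{8}
$$

Let $X_j$ be given by Lemma 4.1 and set

$$
G_j(x):=G_{j-1}(x)-\eta_j\sum_{\xi\in X_j}\beta\Big(\frac{x-\xi}{\tau_j}\Big).
$$

At most $\nu$ terms of the sum are nonzero at any point. Hence $G_j$ has a bounded Hessian, and $G_j-G_{j-1}$ has $C^{1,\gamma}$ norm at most $C2^{-j}$. The limit $G$ is of class $C^{1,\gamma}$, and (8) gives

$$
G_j-\eta_j/4\le G\le G_j\qquad(j\ge0). \tag{9}
$$

Now fix $V$. Let $\bar v$ be the mean of its columns, let $E$ be the $k$-dimensional span of their differences, and let $\pi$ be the orthogonal projection onto $E$. Put $s:=G-\langle\bar v,\cdot\rangle$. For $a\in E$, let $Z(a)$ be the set of minimizers of $s$ on the slice $\pi^{-1}(a)$. It is nonempty, since $s$ is coercive.

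*Slice minimizers are Pareto points.* The point $\bar v$ lies in the relative interior of the simplex spanned by the columns. So there is $\kappa>0$ with $\max_\ell\langle\bar v-v_\ell,z\rangle\ge\kappa\|\pi z\|$ for all $z$.

Let $x^*$ be a global minimizer of $s$. If $a_i\to\pi x^*$ and $x_i\in Z(a_i)$, then $s(x_i)\le s(x^*+a_i-\pi x^*)\to\min s$. Every cluster point of the bounded sequence $(x_i)$ minimizes $s$, so $\nabla s(x_i)\to0$. Thus there is a closed ball $O\subset E$ around $\pi x^*$ such that $\|\nabla s\|<\kappa$ on the compact set $Z:=\bigcup_{a\in O}Z(a)$. For $x\in Z$ and $y$ near $x$,

$$
s(y)\ge s\big(y-\pi(y-x)\big)-\kappa\|\pi(y-x)\|\ge s(x)-\kappa\|\pi(y-x)\|.
$$

It follows that $\max_\ell\{G(y)-G(x)-\langle v_\ell,y-x\rangle\}\ge0$. Hence $Z$ consists of local weak Pareto points.

*Slice minimizers lie in the wells.* We claim that, for large $j$, every point of $Z$ is within $2\tau_j$ of $X_j$. Let $a\in O$, and let $x_0$ minimize $G_{j-1}-\langle\bar v,\cdot\rangle$ on $\pi^{-1}(a)$, with value $\mu$. The points $x_0$ are bounded uniformly in $a$ and $j$, so Lemma 4.1(ii) applies to them for large $j$.

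With the resulting $\xi\in X_j$, put $y:=\xi-\pi(\xi-x_0)$. Then $y\in\pi^{-1}(a)$, $\|y-\xi\|\le\tau_j$ and $\|y-x_0\|\le\rho_j$. Since $x_0$ is critical on the slice,

$$
s(y)\le\mu+\tfrac12L_j\rho_j^2-\eta_j=\mu-\eta_j/2.
$$

On the other hand, (9) gives $s\ge\mu-\eta_j/4$ at every point of the slice whose distance from $X_j$ exceeds $2\tau_j$. This proves the claim.

*Dimension.* Let $Z$ be covered by countably many bounded sets. Taking closures and intersecting with $Z$, we may assume that they are compact subsets of $Z$. Their projections cover $O$. By Baire's theorem, one of them, say $F$, projects onto a set containing a ball $O'$ of $E$.

By Lemma 4.1(i), at most $\nu\,\mathcal N(F,\delta_j)$ points of $X_j$ are within $2\tau_j$ of $F$. By the claim, the balls of radius $2\tau_j$ around their projections cover $O'$. Hence $\mathcal N(F,\delta_j)\ge C^{-1}\tau_j^{-k}$ for large $j$, and (8) gives $\overline{\dim}_BF\ge k/e$. Therefore $\dim_PZ\ge d^-(n)$. $\square$

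**Corollary 4.1** *Fix $r$ and $\gamma$. In each of the two settings of Theorem 4.2, $2(r-1)/(1+\gamma)$ is the least bound that is valid for all $n$. The same is true for the sets of local weak Pareto points of (2).*

*Proof* For (a), let $n\to\infty$ in Theorem 4.3. For (b), take

$$
\Omega=\{(x,x_{n+1})\in\mathbb R^{n+1}:G(x)-x_{n+1}\le0\}. \tag{10}
$$

Consider the open set of matrices of rank $r$ whose last row is negative. Their columns are positive multiples of vectors $(v_\ell,-1)$, with $v_1,\dots,v_r$ affinely independent. For each point $x$ given by Theorem 4.3, the point $(x,G(x))$ satisfies (3) with $f=0$ and $\sigma=0$. These points form a set of packing dimension at least $d^-(n)$. $\square$

**Example 4.1** (*Smoothness does not replace EBP*) Take the set (10) with the function $G$ constructed for $\gamma=0$. Like any closed set, it is the zero set of a $C^\infty$ function $h$. With $f=0$ and the single constraint $h=0$, problem (2) has $C^\infty$ data. For an open set of matrices, its local weak Pareto points have packing dimension at least $2n(r-1)/(n+r-1)>r-1$. Under EBP, Theorem 4.2(a) with $\gamma=1$ would give the bound $r-1$.

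### 4.3 The Exact Dimension for a Common Perturbation

We now show that Theorem 4.1 is sharp in every dimension when $\mathcal V=\{V_0+v\mathbf 1^T\}$. The proof adapts the energy method for graphs of random series [12,14].

**Theorem 4.4** *For every $n\ge r$ and $0\le\gamma\le1$ there are $G\in C^{1,\gamma}(\mathbb R^n)$, a matrix $V_0$ and a nonempty open set $O\subset\mathbb R^n$ with the following property. If $f_1=\dots=f_r=G$ and $\Omega=\mathbb R^n$, then no pair $(x,V_0+v\mathbf 1^T)$ is singular, and*

$$
\dim_H\mathcal P(V_0+v\mathbf 1^T)=\dim_P\mathcal P(V_0+v\mathbf 1^T)=d^+(n)\quad\text{for almost every }v\in O.
$$

*The set of global weak Pareto points of (2) has the same dimensions.*

*Proof* Write $x=(y,t)\in\mathbb R^{n-k}\times\mathbb R^k$. Let the columns of $V_0$ be $(0,e_\ell)$, where $e_1,\dots,e_r$ span a simplex containing the unit ball of $\mathbb R^k$. Then $\nabla t_U=-U^T$ is onto, so no pair is singular. The upper bound follows from Theorem 4.1.

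Put $\tau_j:=2^{-j}$, $\rho_j:=\tau_j^{(1+\gamma)/2}$ and $\varepsilon_j:=\kappa j^{-2}$. Fix a smooth function $\beta$ on $\mathbb R^k$ that equals one on $[-1/2,1/2]^k$ and vanishes outside $[-1,1]^k$. Let $\xi_{ijz},\xi'_{ijz}$ be independent and uniformly distributed on $[-1,1]$. Define $G(y,t):=\sum_{i=1}^{n-k}H_i(y_i,t)$, where

$$
H_i(s,t):=\frac{s^2}2+\sum_{j\ge1}\varepsilon_j\rho_j^2\sum_{z\in\mathbb Z^k}\beta\Big(\frac t{\tau_j}-z\Big)\Big(\xi_{ijz}\sin\frac s{\rho_j}+\xi'_{ijz}\cos\frac s{\rho_j}\Big).
$$

Since $\tau_j\le\rho_j$ and $\rho_j^2=\tau_j^{1+\gamma}$, the $j$th term has $C^{1,\gamma}$ norm $O(\varepsilon_j)$. Its second derivative in $s$ is also $O(\varepsilon_j)$. For small $\kappa>0$, every realization of $G$ is therefore of class $C^{1,\gamma}$, with

$$
1/2\le\partial_s^2H_i\le2,\qquad\|\nabla_tG\|\le1/2.
$$

Let $O:=\{v=(p,b):\|b\|<1/2\}$. Given $v\in O$, let $y(t)$ be the unique minimizer of $G(\cdot,t)-\langle p,\cdot\rangle$; it is continuous in $t$. For $x=(y(t),t)$ and any $x'=(y',t')$,

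$$
G(x')-G(x)-\langle v,x'-x\rangle\ge-\|t'-t\|,\qquad\max_\ell\langle-e_\ell,t'-t\rangle\ge\|t'-t\|.
$$

So the graph of $y(\cdot)$ consists of global weak Pareto points.

Take distinct $t,t'\in[0,1]^k$ and choose $j\ge1$ with $2\tau_j\le\|t-t'\|_\infty<4\tau_j$. There is $z$ with $\beta(t/\tau_j-z)=1$ and $\beta(t'/\tau_j-z)=0$. If $|y_i(t)-y_i(t')|\le\delta$, then

$$
|\partial_sH_i(y_i(t'),t)-p_i|\le2\delta. \tag{11}
$$

Condition on all coefficients except $\xi_{ijz}$ and $\xi'_{ijz}$. This determines $y_i(t')$. The expression inside the absolute value in (11) is affine in the two remaining coefficients, with gradient of norm $\varepsilon_j\rho_j$. Thus (11) has probability at most $C\delta/(\varepsilon_j\rho_j)$. Different coordinates $i$ are independent, so

$$
\mathbb E\,\|y(t)-y(t')\|^{-\lambda}\le C_\lambda(\varepsilon_j\rho_j)^{-\lambda}\qquad(0<\lambda<n-k).
$$

Let $0<\alpha<d^+(n)$. We can choose $\lambda\le\alpha$ with $0<\lambda<n-k$ and

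$$
\alpha-\tfrac{1-\gamma}2\lambda<k. \tag{12}
$$

Indeed, take $\lambda=\alpha$ if $\alpha<n-k$, and $\lambda$ close to $n-k$ otherwise. Writing $x(t):=(y(t),t)$, we obtain

$$
\mathbb E\,\|x(t)-x(t')\|^{-\alpha}\le\|t-t'\|^{\lambda-\alpha}\,\mathbb E\,\|y(t)-y(t')\|^{-\lambda}\le Cj^{2\lambda}\|t-t'\|^{-\alpha+(1-\gamma)\lambda/2}.
$$

Since $j$ grows only logarithmically in $1/\|t-t'\|$, (12) makes the right-hand side integrable over $[0,1]^k\times[0,1]^k$. So, for every $p$, the image of Lebesgue measure on $[0,1]^k$ under $x(\cdot)$ almost surely has finite $\alpha$-energy.

Apply Fubini's theorem along a sequence $\alpha\uparrow d^+(n)$. We obtain one realization of $G$ for which the graph has Hausdorff dimension at least $d^+(n)$ for almost every $p$. $\square$

## 5 Conclusions

With one objective, almost every vector is a proximal normal at only countably many points, regardless of smoothness or CQs. With several objectives, both matter. Under the error bound property and for $\gamma\ge1/2$, the optimal bound independent of $n$ on the packing dimension of almost every fiber is $2(r-1)/(1+\gamma)$. For the normal cone of a set defined by one nondegenerate inequality, the same holds for all $\gamma\in[0,1]$. There the bound runs from $r-1$ for Lipschitz gradients to $2(r-1)$ for the $C^1$ data of [4].

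Three questions remain open. For independent perturbations and fixed $n$, the optimal bound in Theorem 4.2(a) is only located between $d^-(n)$ and $d^+(n)$. The lower bound of Theorem 4.3 concerns packing dimension, and the optimal Hausdorff bound for independent perturbations may be smaller. Finally, the restriction $\gamma\ge1/2$ is used only for singular pairs, and we do not know whether it is necessary.
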